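# Greedy vector balancing with i.i.d. inputs: Sharp Rates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case imbalance of greedy online vector balancing on $T$ independent samples from an arbitrary distribution on the unit ball of $\mathbb R^d$. It is of order $1$ for $d=1$, $T^{1/4}$ for $d=2$, and $\sqrt T$ for every $d\ge3$. From dimension three on, independent inputs are therefore as hard for the greedy rule as an adaptive adversary. The lower bound uses three unit vectors. It extends to the $\ell_p$ and hyperbolic cosine potentials, to biased-coin rules, and to inputs perturbed by a relative amount of order $1/\log T$. In contrast, for unconditional log-concave inputs, which include all centered Gaussians, we prove a bound that is independent of the horizon, the dimension and the condition number. We give consequences for normalized stochastic gradient descent, the perceptron, and halving in Hilbert space.

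## 1. Introduction

Online vector balancing is a common primitive in machine learning. Vectors arrive one at a time, each must immediately receive a sign, and the signed sum should stay small. It is used to order training examples [8, 18], to compress data sets [7, 10], and to assign subjects in sequential experiments [19, 20]. The simplest method is the *greedy rule*, which picks the sign that makes the new sum shorter.

The adversarial theory goes back to [21]. The greedy rule keeps the sum of $T$ unit vectors below $\sqrt T$, and an adaptive adversary can force this value in the plane. For inputs from a fixed finite set there are bounds independent of $T$, from the perceptron cycling theorem [6] to the recent quantitative results of [9, 12]. Their constants depend on the geometry of the set. Against an oblivious adversary, suitable randomized rules achieve logarithmic bounds [1, 15].

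For i.i.d. inputs, Aru, Narayanan, Scott and Venkatesan [2] showed that, for each fixed distribution on the unit ball, the greedy imbalance is almost surely $O(\sqrt{\log T})$ as $T\to\infty$. Bansal and Spencer [5] analyzed potential-based greedy rules for uniform sign vectors. Their argument needs an anti-concentration property that can fail for correlated coordinates. The polylogarithmic bounds of [3, 4] cover all distributions, but they use potentials built from the distribution itself. These results leave open whether the plain greedy rule has any distribution-free guarantee better than $\sqrt T$.

The question matters because the plain rule is the one that is run. The convergence theorems for gradient balancing in [8, 18] rely on a randomized balancer, while the accompanying experiments use greedy signs. This gap is discussed in [7].

### 1.1 Contributions

We answer the question in every dimension. For $d\ge3$ there is no such guarantee: the uniform distribution on three unit vectors can produce imbalance of order $\sqrt T$ with probability exponentially close to one. For $d=2$ there is one, and the exact order is $T^{1/4}$, with no logarithmic factor. To our knowledge, neither a polynomial lower bound in fixed dimension nor a distribution-free upper bound below $\sqrt T$ was known for the greedy rule on i.i.d. inputs with $d\geq 2$.

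We then show that several natural repairs fail. The lower bound persists if one changes the potential, randomizes the decision with a biased coin, or perturbs the inputs. For the hyperbolic cosine potential with a fixed parameter, a single three-point distribution makes the imbalance grow linearly.

We also identify a class on which the greedy rule succeeds without tuning. For unconditional log-concave inputs, the imbalance in each direction stays of constant order at all times, however ill-conditioned the covariance is.

## 2. Main Result

This section states the main theorems, and the appendices contain the proofs. We write $\|\cdot\|$ for the Euclidean norm and $w^{(i)}$ for the $i$-th coordinate of $w$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** Given inputs $a_1,a_2,\ldots$, a *greedy walk* is a sequence
$$
w_0=0,\qquad w_t=w_{t-1}-s_ta_t,\qquad s_t\in\{\pm1\},\qquad s_t\langle w_{t-1},a_t\rangle\ge0 .
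$$
Ties may be broken by any rule that does not use future inputs. We let $G_d(T)$ be the supremum of $\mathbb E\max_{t\le T}\|w_t\|$ over greedy walks with i.i.d. inputs in the unit ball of $\mathbb R^d$.

Every greedy walk satisfies
$$
\|w_t\|^2=\|w_{t-1}\|^2-2|\langle w_{t-1},a_t\rangle|+\|a_t\|^2, \tag{1}
$$
so $G_d(T)\le\sqrt T$. All our lower bounds hold for every tie-breaking rule.

**Theorem 2.2.** *With absolute implied constants,*
$$
G_1(T)=1,\qquad G_2(T)\asymp T^{1/4},\qquad G_d(T)\asymp\sqrt T\quad(d\ge3).
$$
*More precisely:*

1. *For every distribution on the unit disc and every $R>0$, we have $\mathbb P(\max_{t\le T}\|w_t\|\ge R)\le CT/R^4$.*
2. *For every large $T$, some two-point distribution on the unit disc has $\mathbb P(\|w_T\|\ge cT^{1/4})\ge c$.*
3. *For every $T\ge40$, the uniform distribution on some three unit vectors of $\mathbb R^3$ has $\mathbb P(\|w_T\|\ge\sqrt T/300)\ge1-e^{-cT}$.*

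The hard distributions depend on $T$, as they must by [2].

**Remark 2.3.** The three vectors in part (3) have a very short sum $D$, which makes an obtuse angle with two of them. The walk stays near the line spanned by $D$ and moves along it at constant speed. Each input has third coordinate $0$ or $\varepsilon\asymp T^{-1/2}$, and the imbalance in that coordinate reaches order $\varepsilon T$. Independent random signs would give only $\varepsilon\sqrt T$. Thus the greedy signs become correlated with a feature that they are meant to balance.

### 2.1 Other Potentials and Perturbed Inputs

For an even convex function $\varphi$, the *$\varphi$-greedy rule* chooses $s_t$ to minimize $\Phi(w_t)=\sum_i\varphi(w_t^{(i)})$.

**Theorem 2.4.** *Let $d=3$ and $T\ge180$. Each of the following bounds holds for i.i.d. inputs uniform on some three vectors of norm at most $2$.*

1. *If $\varphi(x)=|x|^p$ with $p>1$, then $\mathbb E\|w_T\|_\infty\ge c_p\sqrt T$.*
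2. *If $\varphi(x)=\cosh(\lambda x)$ with $0<\lambda\le1$, then $\mathbb E\|w_T\|_\infty\ge c\max\{\sqrt T,\lambda T\}$. The distribution that gives the bound $c\lambda T$ depends only on $\lambda$.*

Part (2) is sharp. One step multiplies $\Phi$ by at most $\cosh(2\lambda)$, so $\|w_T\|_\infty\le C(\sqrt T+\lambda T)$ for all inputs of norm at most $2$.

The three-point examples use an exact lattice structure. The next result shows that the failure does not require it.

**Theorem 2.5.** *For every large $T$ there are a matrix $M$ and five vectors $a_i^\circ\in\mathbb R^3$, whose second moment matrix has eigenvalues in $[c,C]$, with the following property. Let*
$$
a_t=M(a^\circ_{i_t}+\zeta_t),
$$
*where the indices $i_t$ are i.i.d. uniform and the $\zeta_t$ are arbitrary vectors with $\|\zeta_t\|\le c/\log T$. Then $\|a_t\|\le2$, and the greedy walk satisfies $\mathbb P(\|w_T\|\ge c\sqrt T)\ge c$.*

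Taking $\zeta_t$ i.i.d. uniform on a ball gives a hard distribution that, after whitening, has bounded support and density $O(\log^3T)$.

### 2.2 A Dimension-Free Bound

We call a distribution *unconditional* if, in some orthonormal basis, it is invariant under sign changes of the coordinates. Every centered Gaussian is unconditional and log-concave. The greedy rule does not need to know the basis.

**Theorem 2.6.** *There is an absolute constant $\kappa>0$ such that the following holds. Let the inputs be i.i.d., unconditional and log-concave on $\mathbb R^d$, with $\mathbb E\|a\|^2=1$. Then, in the unconditional basis,*
$$
\mathbb E\cosh\big(\kappa w_t^{(i)}\big)\le16\qquad\text{for all }t\text{ and }i .
$$
*Moreover, $(\mathbb E|\langle u,w_t\rangle|^p)^{1/p}\le Cp^{3/2}$ for every unit vector $u$ and $p\ge2$. In any orthonormal basis,*
$$
\mathbb E\max_{t\le T}\|w_t\|_\infty\le C\log^{3/2}(2dT).
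$$

## 3. Examples

We now apply these results to three settings in which the greedy walk appears.

### 3.1 Normalized SGD and the Perceptron

Consider noiseless labels $y=f(\langle v,a\rangle)$, where $f'>0$, and the loss $L=(f(\langle x,a\rangle)-y)^2$. Normalized SGD iterates $x_t=x_{t-1}-\eta\nabla L/\|\nabla L\|$. As observed in [14], normalization removes the link function: for a unit input,
$$
\nabla L/\|\nabla L\|=\operatorname{sgn}\langle x-v,a\rangle\,a .
$$
Hence $(x_t-v)/\eta$ follows the greedy rule. The algorithm can therefore move steadily away from the target on realizable data.

**Proposition 3.1.** *For every $T\ge80$ there is a distribution on unit vectors of $\mathbb R^3$ with the following property. For all $f,v,\eta$ there is a start with $\|x_0-v\|\le\eta$ such that, with probability at least $1-Ce^{-c\sqrt T}$, every convex combination of $\{x_t:T/2\le t\le T\}$ is at distance at least $\eta\sqrt T/600$ from $v$.*

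The perceptron gives a second instance. If its labels are independent fair coins, it errs with probability $1/2$ whatever the input, and each error triggers a greedy step. Its worst-case weight norm on such data thus also has order $1$, $T^{1/4}$ or $\sqrt T$, according to the dimension.

### 3.2 Halving in Hilbert Space

When the inputs are kernel features, $\|w_T\|/T$ measures the discrepancy between the two groups defined by the signs. In infinite dimensions, one fixed distribution can bring the greedy rule arbitrarily close to the Monte Carlo rate.

**Proposition 3.2.** *For every sequence $\delta_T\to0$ there is a distribution on the unit sphere of $\ell^2$, whose second moment operator has exponentially decaying eigenvalues, such that $\mathbb E\|w_T\|\ge\delta_T\sqrt T$ for infinitely many $T$.*

With high probability, the first $T$ inputs in this example span only $O(\log T)$ dimensions. The randomized rule of [1] therefore has polylogarithmic imbalance on it.

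### 3.3 Biased-Coin Designs

Covariate-adaptive designs often take the greedy sign with probability $p\in(1/2,1)$ and the opposite sign otherwise [11, 19, 20]. For unequal allocation ratios, a systematic shift in covariates outside the balancing criterion was found in [16]. Our construction gives a shift under equal allocation, in a covariate inside the criterion.

**Proposition 3.3.** *For every $p\in(1/2,1)$ there is $c_p>0$ such that, for all large $T$, some three-point distribution on the unit ball of $\mathbb R^3$ makes the biased-coin rule satisfy $\mathbb P(\|w_T\|\ge c_p\sqrt T)\ge c_p$.*

## 4. Concluding Remarks

We have determined how much independence helps the greedy rule in the worst case. It halves the exponent in the plane and gives no improvement in higher dimensions. Symmetry together with log-concavity restores a dimension-free bound.

Several questions remain. We do not know whether Theorem 2.6 extends to all log-concave distributions, or whether Theorem 2.5 survives random perturbations of constant relative size. Our results also concern a single pass, so they do not determine the behavior of the repeated reordering used in [8, 18].

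## Appendix A. Proof of Theorem 2.2

For $d=1$ we have $|w_t|=\big||w_{t-1}|-|a_t|\big|\le1$ by induction. Also $G_d(T)\ge1$ always. The stated orders then follow from (1) and parts (1)–(3), after integrating the tail bound in part (1).

Below, $\mathbb E_t$ denotes conditional expectation given the past at time $t$, and $\Delta Z=Z_{t+1}-Z_t$. We will use that if $(w_t)$ is a greedy walk, then so is $(-w_t)$, for the same inputs.

### A.1 The Ratchet Chain

Let $k\in\{2,3\}$, and let $b\in\mathbb R^k$ have nonzero entries. The *ratchet* is a process $n_t$ on the points of $\mathbb Z^k$ of the form $j\mathbf 1$ or $j\mathbf 1\pm e_l$. At each step it draws a uniform index $i$ and changes the $i$-th coordinate as follows.

- From $j\mathbf 1\pm e_l$, the change is $\mp1$ if $i=l$, and $\pm1$ if $i\ne l$.
- From $j\mathbf 1$ with $j\ne0$, the change is $-\operatorname{sgn}(jb_i)$.
- From $0$, either change $\pm1$ is allowed.

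These moves preserve the state space. Let $h_t=\langle n_t,\mathbf 1\rangle$ be the *height*. For $k=3$, its absolute value is a periodic birth–death chain of the kind used in Parrondo's games [13].

**Lemma A.1.** *If $k=2$ and $b$ has signs $(-,+)$, then $|h_t|$ is a reflected simple random walk. If $k=3$ and $b$ has signs $(-,-,+)$, then for $t\ge1$,*
$$
\mathbb E|h_t|\ge t/10,\qquad \mathbb P(|h_t|\le t/20)\le e^{-c(t+|h_0|)} .
$$

**Lemma A.2.** *Let $u_1,\ldots,u_k$ satisfy $\|u_i\|^2\ge1/4$ and $\langle u_i,u_l\rangle\le-1/4$ for $i\ne l$. Put $D=\sum_iu_i$, and suppose that $b_i=\langle D,u_i\rangle\ne0$ for all $i$. Let $n$ equal $j\mathbf 1$ or $j\mathbf 1\pm e_l$, with $|j|\,\|b\|_\infty<1/4$. Then the greedy step from $w=\sum_ln^{(l)}u_l$ on input $u_i$ is the ratchet step on index $i$.*

*Proof of Lemma A.1.* The rules are invariant under $n\mapsto-n$. For $k=2$, exactly one of the two indices raises the height from any nonzero state.

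For $k=3$ and $h>0$, the height rises with probability $\frac23,\frac23,\frac13$ when $h\equiv0,1,2\pmod 3$, respectively. Define
$$
g(3j)=3j,\qquad g(3j+1)=3j+0.9,\qquad g(3j+2)=3j+1.5 .
$$
The drifts of $g(|h_t|)$ in the three cases are
$$
\tfrac23(0.9)-\tfrac13(1.5)=\tfrac23(0.6)-\tfrac13(0.9)=\tfrac13(1.5)-\tfrac23(0.6)=\tfrac1{10},
$$
and the drift at $h=0$ is $0.9$. So $g(|h_t|)-t/10$ is a submartingale with bounded increments. Since $\frac34h\le g(h)\le h$ for $h\ge0$, the claims follow by taking expectations and by Azuma's inequality. ∎

*Proof of Lemma A.2.* If $w=jD$, then $\langle w,u_i\rangle=jb_i$. If $w=jD\pm u_l$, then $\langle w,u_i\rangle=jb_i\pm\langle u_l,u_i\rangle$, and the second term determines the sign. ∎

### A.2 Proof of Parts (2) and (3)

For part (3), let $\varepsilon=1/(5\sqrt T)$, $\alpha=\frac12-3\varepsilon^2$ and $\beta=(1-\alpha^2-\varepsilon^2)^{1/2}$. Take the unit vectors
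$$
u_1=(-\alpha,\beta,\varepsilon),\qquad u_2=(-\alpha,-\beta,\varepsilon),\qquad u_3=(1,0,0). \tag{2}
$$
Their pairwise inner products are $-\alpha$ and $-\frac12-4\varepsilon^2+18\varepsilon^4$, both below $-1/4$. Their sum is $D=(6\varepsilon^2,0,2\varepsilon)$, so
$$
b_1=b_2=-\varepsilon^2+18\varepsilon^4<0,\qquad b_3=6\varepsilon^2 .
$$
Up to time $T$ we have $|j|\le T$, and hence $|j|\,\|b\|_\infty\le6/25$. By Lemma A.2 the greedy walk follows the ratchet throughout. Its third coordinate is $\varepsilon(n^{(1)}_t+n^{(2)}_t)$, so
$$
\big|w_t^{(3)}-\tfrac23\varepsilon h_t\big|\le\tfrac23\varepsilon\qquad(t\le T). \tag{3}
$$
By Lemma A.1, with probability at least $1-e^{-cT}$ we get $\|w_T\|\ge\frac23\varepsilon(T/20-1)\ge\sqrt T/300$.

For part (2), let $\varepsilon=T^{-1/4}/4$, and take the uniform distribution on $u_1=(\frac12,-\varepsilon)$ and $u_2=(-\frac12,2\varepsilon)$. Here $b=(-\varepsilon^2,2\varepsilon^2)$. Lemma A.2 applies while $|j|<2\sqrt T$, and in particular while $|h_t|\le3\sqrt T$. By Lemma A.1 and Donsker's theorem, the event
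$$
\max_{t\le T}|h_t|\le3\sqrt T,\qquad |h_T|\ge\sqrt T
$$
has probability at least $c$ for large $T$. On this event, $|w_T^{(2)}|\ge\varepsilon(|h_T|-3)/2\ge cT^{1/4}$. ∎

### A.3 Proof of Part (1)

We use a drift estimate that tolerates large variance when it comes with proportional inward drift.

**Lemma A.3.** *Let $K\ge1$ and $R\ge2K$, let $\tau$ be a stopping time, and let $Z_t$ be adapted with $Z_0=0$. Suppose that $|\Delta Z|\le K$ for $t<\tau$. Suppose also that whenever $t<\tau$ and $Z_t\ge R$, there is $H_t\ge0$ with*
$$
\mathbb E_t\Delta Z\le-H_t,\qquad \mathbb E_t(\Delta Z)^2\le K(H_t+R^{-2}).
$$
*Then $\mathbb P(\max_{t\le T\wedge\tau}Z_t\ge2R)\le C_KT/R^4$.*

*Proof.* Let $V_t=(Z_t-R-K)_+^4$ and take $t<\tau$. If $Z_t<R$, then $\Delta V=0$. If $R\le Z_t<2R$, put $y=(Z_t-R-K)_+\le R$. Taylor's formula gives
$$
\mathbb E_t\Delta V\le H_t\big[6K(y+K)^2-4y^3\big]+6K(y+K)^2R^{-2}\le C_K,
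$$
because $H_t\le K$ and the bracket is bounded above. Stop at the earliest of $T$, $\tau$ and the first time that $Z_t\ge2R$. In the last case $V_t\ge R^4/16$, so Markov's inequality gives the claim. ∎

It suffices to prove $\mathbb P(\max_{t\le T}\|w_t\|\ge8R)\le CT/R^4$ for $R$ above an absolute constant.

Let $F(w)=\mathbb E|\langle w,a\rangle|$. Choose orthonormal coordinates $w=(x,z)$ and $a=(\alpha,\beta)$ so that $(0,1)$ minimizes $F$ on the unit circle. Replacing $a$ by $-a$ when necessary, assume $\alpha\ge0$. Put $A=\mathbb E\alpha$ and $B=\mathbb E|\beta|$. Then $B\le A$ and $\mathbb E\|a\|^2\le A+B\le2A$. We may assume $A>0$.

**Case 1: $BR\ge2A$.** Take $Z=\|w\|$ and write $\hat w=w/\|w\|$. When $Z\ge R$, projection onto $\hat w$ and identity (1) give
$$
-|\langle\hat w,a\rangle|\le\Delta Z\le-|\langle\hat w,a\rangle|+\frac{\|a\|^2}{2R}.
$$
The last term has mean at most $A/R\le B/2\le F(\hat w)/2$. Thus $\mathbb E_t\Delta Z\le-F(\hat w)/2$. Since $|\Delta Z|\le1$, also $\mathbb E_t(\Delta Z)^2\le\mathbb E_t|\Delta Z|\le\frac32F(\hat w)$. Lemma A.3 applies.

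**Case 2: $BR<2A$.** Let $\tau$ be the first time that $\|w_t\|\ge8R$, and take $t<\tau$. Then $|z|B\le16A$. The next sign $s$ satisfies $s(\alpha x+\beta z)=|\alpha x+\beta z|$, which implies $s\alpha x\ge\alpha|x|-2|\beta z|$. Therefore
$$
\mathbb E_t[s\alpha x]\ge A(|x|-32). \tag{4}
$$
For $|x|\ge64$, the process $|x|$ has drift at most $-A/2$, and its increments have second moment at most $A$. By Lemma A.3, $|x_t|<2R$ for all $t\le T\wedge\tau$, except with probability $CT/R^4$.

It remains to control $z$. Set $L=132$ and $\theta=2L/R$. Call an input *flat* if $|\beta|\le\theta\alpha$, and *steep* otherwise. Define
$$
\rho=\frac{\mathbb E[\beta;\text{flat}]}{\mathbb E[\alpha;\text{flat}]},\qquad \tilde\beta=\beta-\rho\alpha,\qquad H=\mathbb E[|\tilde\beta|;\text{steep}],
$$
with $\rho=0$ if the denominator vanishes. Then $|\rho|\le\theta$ and $\mathbb E[\tilde\beta;\text{flat}]=0$. Flat inputs have $|\tilde\beta|\le2\theta$. Steep inputs have $\operatorname{sgn}\tilde\beta=\operatorname{sgn}\beta$ and $|\tilde\beta|\le2|\beta|$. In particular, $H\le2B\le4A/R$.

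Let $\psi(0)=0$ and $\psi'(x)=x/\max\{L,|x|\}$. We apply Lemma A.3 to
$$
Z=z-\rho x+\frac{2H}{A}\,\psi(x).
$$
Up to time $\tau$ we have $|Z-z|\le(\theta+8/R)|x|\le C$. So for large $R$, the condition $Z\ge R$ implies $z\ge R/2$. Assume this condition. The increment of $z-\rho x$ is $-s\tilde\beta$, and we bound the drift of $Z$ in three parts.

*Flat inputs.* Let $s_0=1$ if $\rho\ge-x/z$, and $s_0=-1$ otherwise. For a nonzero flat input, $s=1$ implies $\beta/\alpha\ge-x/z$, and $s=-1$ implies $\beta/\alpha\le-x/z$. Hence $(s-s_0)\tilde\beta\ge0$, and
$$
\mathbb E_t[s\tilde\beta;\text{flat}]\ge s_0\,\mathbb E[\tilde\beta;\text{flat}]=0 .
$$

*Steep inputs.* If $|x|\le L$, then $|\beta z|>L\alpha\ge\alpha|x|$, so $s=\operatorname{sgn}\tilde\beta$. These inputs then contribute exactly $-H$ to the drift. If $|x|>L$, they contribute at most $H$.

*The correction term.* Since $\psi'$ is $1/L$-Lipschitz, (4) gives
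$$
\mathbb E_t\Delta\psi\le-\frac{A(|x|-32)}{\max\{L,|x|\}}+\frac{A}{2L}\le-A\,\mathbf 1_{\{|x|>L\}}+\frac A4 .
$$

Adding the three parts yields $\mathbb E_t\Delta Z\le-H/2$ for every value of $x$. Moreover $|\Delta Z|\le|\tilde\beta|+8/R$, so the increments are bounded and $\mathbb E_t(\Delta Z)^2\le C(H+R^{-2})$.

By Lemma A.3, $z_t<3R$ for all $t\le T\wedge\tau$, except with probability $CT/R^4$. The same argument applies to $-w$. Outside the three exceptional events, $\|w_{T\wedge\tau}\|<5R$, and so $\tau>T$. ∎

## Appendix B. Proofs for Other Potentials and Perturbed Inputs

### B.1 Proof of Theorem 2.4

Let $r_i=e_i-e_{i+1}$, with indices modulo $3$. Let $b=(-1,-1,3)$, and take the inputs $u_i=r_i+\varepsilon b_i\mathbf 1$, where $\varepsilon\le1/6$. A ratchet state $n$ corresponds to
$$
w=\sum_in^{(i)}u_i=y\mathbf 1+v,\qquad y=\varepsilon\langle n,b\rangle,\qquad v\in\{0,\pm r_1,\pm r_2,\pm r_3\}.
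$$
Define
$$
Q(y)=\varphi(y+1)-2\varphi(y)+\varphi(y-1)>0,\qquad \Lambda(y)=\varphi'(|y|+2)/Q(y).
$$
We claim that the $\varphi$-greedy rule follows the ratchet up to time $T$, provided that
$$
18\varepsilon\Lambda(y)<1\quad\text{whenever }|y|\le3\varepsilon T. \tag{5}
$$

Suppose first that $n=j\mathbf 1$, so that $y=\varepsilon j$. The two candidates $w\pm u_i$ have potentials $N(y\pm\varepsilon b_i)$, where $N(y)=\varphi(y-1)+\varphi(y)+\varphi(y+1)$. This function is even and strictly convex. For $j\neq0$ the rule therefore changes $n^{(i)}$ by $-\operatorname{sgn}(jb_i)$.

Suppose next that $v\ne0$. Write the ratchet's candidate as $y'\mathbf 1+v'$ and the other candidate as $y''\mathbf 1+v''$. Then $|y'-y''|\le6\varepsilon$ and $|y''|\le3\varepsilon T$. Up to permutations of the coordinates of each vector, either $v'=0$ and $v''=(2,0,-2)$, or $v'=(1,0,-1)$ and $v''=\pm(2,-1,-1)$. In these two cases, $\Phi(y''\mathbf 1+v'')-\Phi(y''\mathbf 1+v')$ equals
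$$
Q(y''+1)+2Q(y'')+Q(y''-1)\qquad\text{or}\qquad Q(y'')+Q(y''\pm1),
$$
respectively. Both are at least $Q(y'')$. Replacing $y''$ by $y'$ in the ratchet's candidate changes its potential by at most $18\varepsilon\varphi'(|y''|+2)$. This is less than $Q(y'')$ by (5), which proves the claim.

Now $\|w\|_\infty\ge|y|\ge\varepsilon(|h|/3-3)$. Lemma A.1 thus gives $\mathbb E\|w_T\|_\infty\ge\varepsilon T/60$ for $T\ge180$.

It remains to choose $\varepsilon$. If $\Lambda(y)\le K(|y|+2)$ with $K\ge1$, then $\varepsilon=1/(60K\sqrt T)$ satisfies (5). For $\varphi=|x|^p$ such a $K$ exists, because $\Lambda(y)/(|y|+2)$ is continuous and tends to $1/(p-1)$ at infinity. For $\varphi=\cosh(\lambda x)$ we have $Q(y)\ge\lambda^2\cosh(\lambda y)$, and hence
$$
\Lambda(y)\le e^2\min\{|y|+2,\ 1/\lambda\}.
$$
So we may take $K=e^2$. Alternatively, $\varepsilon=\lambda/150$ satisfies (5) for every $T$. ∎

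### B.2 Proof of Theorem 2.5

We add two short inputs that hold the walk at a fixed offset from the lattice, and this offset drives the ratchet. In the plane, let
$$
r_1=\big(\tfrac12,\tfrac{\sqrt3}2\big),\quad r_2=\big(\tfrac12,-\tfrac{\sqrt3}2\big),\quad r_3=(-1,0),\quad \nu_\pm=\big(1,\pm\tfrac{\sqrt3}4\big).
$$
Let $K$ be a large absolute integer, chosen below. Set
$$
\kappa=10^{-3},\qquad \delta=\frac{\kappa}{K\log T},\qquad \varepsilon=\frac{\kappa}{\sqrt T},\qquad M=\operatorname{diag}(1,1,\varepsilon).
$$
The five vectors are $a_i^\circ=(r_i,1)$ for $i=1,2,3$, and $a^\circ_\pm=(\delta\nu_\pm,0)$. We allow $\|\zeta_t\|\le\kappa\delta$, and take $T\ge3$ large enough that $\delta T\ge1$.

**An auxiliary chain.** Define a chain $v_t$ on $\{0,\pm r_1,\pm r_2,\pm r_3\}$, driven by the indices alone, with $v_0=0$. On an index $i\in\{1,2,3\}$ it moves to $v+\chi r_i$. Here $\chi=-\operatorname{sgn}\langle v,r_i\rangle$ if $v\ne0$, while at $v=0$ we take $\chi=1,1,-1$ for $i=1,2,3$. On the indices $\pm$ the chain stays put and $\chi=0$.

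The chain is irreducible. The balance equations give its stationary law $\pi$:

| $v$ | $0$ | $r_1$ | $r_2$ | $r_3$ | $-r_1$ | $-r_2$ | $-r_3$ |
|---|---|---|---|---|---|---|---|
| $40\pi(v)$ | 10 | 7 | 7 | 2 | 3 | 3 | 8 |
| $8\langle v,\nu_+\rangle$ | 0 | 7 | 1 | $-8$ | $-7$ | $-1$ | 8 |

Consider the following functions of the current state and the next index:
$$
\chi^{\rm lo}=\mathbf 1_{\{i=+\}}\big(2\cdot\mathbf 1_{\{v\in\{r_1,r_2,-r_3\}\}}-1\big),\qquad
\chi^{\rm hi}=\mathbf 1_{\{i=+\}}\big(2\cdot\mathbf 1_{\{v\notin\{r_1,-r_3\}\}}-1\big).
$$
Their mirror images are obtained by exchanging $+$ with $-$ and $r_1$ with $r_2$. The stationary means of $\chi$, $\chi^{\rm lo}$ and $\chi^{\rm hi}$ are $3/50$, $1/50$ and $1/20$.

For each of these five functions, let $S(r,t)$ be its sum over the steps from time $r$ to time $t$. Poisson's equation writes $S(r,t)$ as $t-r$ times the mean, plus a martingale with bounded increments, plus a bounded term. The exponential maximal inequality then gives, from any state at time $r$,
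$$
\mathbb P\big(\exists\,t\ge r:\ S(r,t)<(t-r)/100-y\big)\le Ce^{-cy}.
$$

Put $t_0=2K+1$. Let $\mathcal E$ be the event that $i_1=3$, the next $K$ indices are $+$, the following $K$ are $-$, and all five sums satisfy
$$
S(t_0,t)\ge\frac{t-t_0}{100}-\frac K4,\qquad S(r,t)\ge\frac{t-r}{100}-K\log T\qquad(t_0\le r\le t\le T). \tag{6}
$$
For $K$ large, a union bound gives $\mathbb P(\mathcal E)\ge5^{-t_0}/2$. The rest of the proof is deterministic on $\mathcal E$.

**Confinement of the offset.** Negating the walk if necessary, assume $w_1=-a_1$. Write
$$
w_t=(v_t+U_t,\ z_t),\qquad U_t=-p_t\nu_+-q_t\nu_- .
$$
We always have $|z_t|\le2\varepsilon t$. One perturbation $\zeta_t$ contributes at most $2\kappa\delta$ to each of $p$ and $q$. For $1\le t\le t_0$ we have $v_t=-r_3$ and $|p_t|,|q_t|\le2K\delta$, so the first $2K$ short inputs are all subtracted. Thus $p_{t_0},q_{t_0}\in[K\delta/2,\,2K\delta]$. We prove by induction that
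$$
\min\{\delta t,1\}/200\le p_t,q_t<1/8\qquad(t_0\le t\le T). \tag{7}
$$

Assume (7) up to time $t$. Then $p+q\ge t/(100T)$ at time $t$, and
$$
\langle U,r_1\rangle=-\tfrac{7p+q}8,\qquad \langle U,r_2\rangle=-\tfrac{p+7q}8,\qquad \langle U,r_3\rangle=p+q .
$$
On an index $i\in\{1,2,3\}$, the inner product $\langle w,a\rangle$ differs from $\langle v+U,r_i\rangle$ by at most $\kappa\|v+U\|+4\kappa^2t/T$. If $v\ne0$, this error is below $1/4$, while $|\langle v,r_i\rangle|\ge1/2$ and $|\langle U,r_i\rangle|\le1/4$. If $v=0$, the error is at most $(2\kappa+400\kappa^2)(p+q)<(p+q)/8$. In both cases the greedy walk makes the same move as the auxiliary chain, so $p$ and $q$ change only through the perturbation.

On the index $+$, the coordinate $p$ changes by $s\delta$, plus the perturbation. Also, up to an error of at most $3\kappa$,
$$
\langle w,a\rangle/\delta=\langle v,\nu_+\rangle-(19p+13q)/16 .
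$$
If $p\le0.01$, then $(19p+13q)/16<\frac18-0.01$. If $p\ge0.115$, then $(19p+13q)/16>\frac18+0.01$. Comparing with the table, we obtain for every index
$$
\Delta p\ge\delta(\chi^{\rm lo}-2\kappa)\ \text{ if }p\le0.01,\qquad
\Delta p\le-\delta(\chi^{\rm hi}-2\kappa)\ \text{ if }p\ge0.115 .
$$
In all cases $|\Delta p|\le2\delta$, so (7) persists for $p$ when $0.01<p_t<0.115$. Otherwise, sum the relevant inequality over the current visit to the end interval and use (6).

- If the visit to $p\le0.01$ began at $t_0$, then $p_{t+1}\ge\delta\big(K/4+(t+1-t_0)/200\big)\ge\delta(t+1)/200$.
- If it began later, then $p_{t+1}\ge0.01-2\delta-\delta K\log T\ge1/200$.
- During a visit to $p\ge0.115$, we have $p_{t+1}\le0.115+2\delta+\delta K\log T<1/8$.

The argument for $q$ is the mirror image. This proves (7).

Finally, since the walk follows the auxiliary chain, $\Delta z\ge\varepsilon(\chi-\kappa)$ from time $t_0$ on. By (6),
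$$
z_T\ge\varepsilon\big((T-t_0)/200-K/4-2t_0\big)\ge c\sqrt T
$$
for large $T$. ∎

## Appendix C. Proof of Theorem 2.6

We use three standard facts about log-concave distributions [17, Section 5]. Linear images are log-concave. A centered log-concave variable $X$ of variance one satisfies $\mathbb P(|X|>u)\le e^{1-u}$. An isotropic log-concave density on $\mathbb R^2$ is at least an absolute constant on the disc of radius $1/9$ about the origin.

Work in the unconditional basis and let $\lambda_i=\mathbb E(a^{(i)})^2$, so that $\sum_i\lambda_i=1$. Discard coordinates with $\lambda_i=0$. The input then has a density, and almost surely the only tie occurs at the first step. Changing that sign negates the whole walk, so we may assume $s_1=1$.

Fix $i$ and condition on $w_t=w$. Write
$$
y=w^{(i)},\qquad r^2=\sum_j\lambda_j(w^{(j)})^2,\qquad S=\sum_{j\ne i}w^{(j)}a^{(j)} .
$$
For $y\ne0$, averaging over the sign of $a^{(i)}$ gives
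$$
\operatorname{sgn}(y)\,\mathbb E_t[sa^{(i)}]=\mathbb E\big[|a^{(i)}|;\ |S|<|ya^{(i)}|\big]\ge c_0\lambda_i|y|/r \tag{8}
$$
for an absolute constant $c_0>0$. To check the inequality, put $X=a^{(i)}/\sqrt{\lambda_i}$ and $\gamma=\sqrt{\lambda_i}|y|/r\le1$. If $S=0$, it follows from $\mathbb E|X|\ge c$. Otherwise let $Y=S/\sqrt{\mathbb ES^2}$. The pair $(X,Y)$ is isotropic and log-concave, and $\mathbb ES^2\le r^2$. The event in (8) therefore contains $\{\frac1{40}\le|X|\le\frac1{20},\ |Y|<\frac\gamma{40}\}$, which has probability at least $c\gamma$.

The tail bound gives $\mathbb E[(a^{(i)})^2e^{|a^{(i)}|/2}]\le2C_0\lambda_i$ for an absolute $C_0\ge1$. For $\kappa\le1/2$, Taylor's formula and (8) yield
$$
\mathbb E_t\,\Delta\cosh(\kappa y)\le\lambda_i\Big[C_0\kappa^2\cosh(\kappa y)-c_0\kappa\frac{|y|}{r}\sinh(\kappa|y|)\Big],
$$
where the last term is zero if $y=0$. Fix $\kappa=\min\{1,c_0\}/(8C_0)$.

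If $\kappa|y|\ge1$ and $|y|\ge r/2$, the bracket is at most $-C_0\kappa^2\cosh(\kappa y)$. Otherwise,
$$
\cosh(\kappa y)\le\max\{\cosh1,\ \cosh(\kappa r/2)\}\le2\sqrt{\cosh(\kappa r)}.
$$
So in all cases, with $\theta_i=\lambda_iC_0\kappa^2\le1$,
$$
\mathbb E_t\cosh\big(\kappa w_{t+1}^{(i)}\big)\le(1-\theta_i)\cosh(\kappa y)+4\theta_i\sqrt{\cosh(\kappa r)} . \tag{9}
$$

The function $x\mapsto\cosh(\kappa\sqrt x)$ is convex, so $\cosh(\kappa r)\le\sum_j\lambda_j\cosh(\kappa w^{(j)})$. Suppose that $\mathbb E\cosh(\kappa w_t^{(j)})\le16$ for all $j$. Then $\mathbb E\sqrt{\cosh(\kappa r)}\le4$, and (9) gives the same bound at time $t+1$. The first claim follows by induction.

In particular, $\|w_t^{(i)}\|_{L^p}\le Cp$. The greedy rule commutes with sign changes of coordinates, so the law of $w_t$ is unconditional. For a unit vector $u$ and $p\ge2$, the inequalities of Khintchine and Minkowski give
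$$
\|\langle u,w_t\rangle\|_{L^p}\le\sqrt p\,\Big(\sum_i(u^{(i)})^2\,\|w_t^{(i)}\|_{L^p}^2\Big)^{1/2}\le Cp^{3/2}.
$$
The maximum of $dT$ such variables has mean at most $C(dT)^{1/p}p^{3/2}$. Taking $p=2+\log(dT)$ completes the proof. ∎

## Appendix D. Proofs for the Examples

### D.1 Proof of Proposition 3.1

Use the vectors (2) and start from $x_0=v+\eta\lceil\sqrt T\rceil D$, which is within $\eta$ of $v$. The bound $|j|\le T$ still holds up to time $T$. Hence $(x_t-v)/\eta$ follows the ratchet from height $3\lceil\sqrt T\rceil$ for as long as it is nonzero, and (3) applies.

By Lemma A.1 and a union bound, with probability at least $1-Ce^{-c\sqrt T}$ we have $|h_t|>t/20$ for all $t\le T$. On this event the height stays positive and the gradient never vanishes. For $t\ge T/2$, the third coordinate of $x_t-v$ is at least $\frac23\eta\varepsilon(T/40-1)\ge\eta\sqrt T/600$. Convex combinations inherit this bound. ∎

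### D.2 Proof of Proposition 3.2

Write $\ell^2$ as an orthogonal sum of copies of $\mathbb R^3$, indexed by $k\ge1$. With probability $2^{-k}$, draw the input uniformly from the triple (2) in the $k$-th copy, built for horizon $2N_k$. The $(3k+1)$-th eigenvalue of the second moment operator is then at most $2^{-k}$.

The projection of the walk onto each copy is a greedy walk for the inputs in that copy. At time $T_k=2^kN_k$, the $k$-th copy has received between $N_k/2$ and $2N_k$ inputs with probability at least $1/2$, provided $N_k$ is large. Conditioning on the sequence of copies and using (3) and Lemma A.1, we get
$$
\mathbb E\|w_{T_k}\|\ge c\sqrt{N_k}=c\,2^{-k/2}\sqrt{T_k}.
$$
Choose $N_k$ so large that $\delta_{T_k}\le c\,2^{-k/2}$. ∎

### D.3 Proof of Proposition 3.3

The rule is scale invariant, so inputs of norm at most $2$ suffice. Let $\varepsilon=1/(4\sqrt T)$ and $\gamma\in(0,1/2]$. Take the inputs $(1,0,\varepsilon)$ and $(0,1,\varepsilon)$ with probability $(1-\gamma)/2$ each, and $(1,1,3\varepsilon)$ with probability $\gamma$.

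Write $w=(x,\varepsilon j)$ with $x\in\mathbb Z^2$ and $j\in\mathbb Z$, and let $r$ be the planar part of the input. While $j>0$ and $t\le T$, the third coordinates contribute a number in $(0,1)$ to $\langle w,a\rangle$. The greedy choice is then to subtract the input exactly when $\langle x,r\rangle\ge0$.

Consider the auxiliary process that always makes this choice with probability $p$. Its planar part is an irreducible chain on $\mathbb Z^2$ that does not depend on $T$, and
$$
\mathbb E_t\Delta\|x\|^2\le2-(2p-1)\|x\|_1/2 .
$$
By Foster's criterion it has a unique stationary law $\pi_\gamma$, with $\mathbb E_{\pi_\gamma}\|x\|_1\le4/(2p-1)$. The same holds for $\gamma=0$. Tightness and uniqueness give $\pi_\gamma\to\pi_0$ as $\gamma\to0$.

Under $\pi_0$, the coordinates are independent and symmetric about $-1/2$. Their sum is symmetric about $-1$ and has an atom there. We may therefore fix $\gamma>0$, depending only on $p$, such that
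$$
m=\pi_\gamma\big(x^{(1)}+x^{(2)}\ge0\big)<1/2 .
$$

The quantity $j-x^{(1)}-x^{(2)}$ changes only on the third input. It rises by one when that input is added and falls by one when it is subtracted. The increments of $x$ have stationary mean zero, so the ergodic theorem gives
$$
j_t/t\to\gamma(2p-1)(1-2m)>0\quad\text{almost surely}.
$$
Choose $K$ such that, from $x=0$, we have $\inf_t(j_t-j_0)>-K$ with probability at least $1/2$.

With probability bounded below in terms of $p$, the actual walk begins by repeating the following moves $K$ times: add the third input, subtract the first, subtract the second. It is then at $x=0$ and $j=K$. With conditional probability at least $1/2$, it agrees with the auxiliary process from there until time $T$. Hence, for large $T$, we have $\|w_T\|\ge\varepsilon j_T\ge c_p\sqrt T$ with probability at least $c_p$. ∎
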